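# The Best Deterministic Residual Rate for Uniformly $k$-Lipschitzian Mappings in Hilbert Spaces is $N^{-\Theta(\pi/2-k)}$, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $1\le k<\pi/2$, and let $T$ be a self-mapping of a closed convex subset of a real Hilbert space with bounded orbits and $k$-Lipschitzian iterates. We give a method which, in any dimension, uses $N$ evaluations of $T$ and finds a point with residual $\|x-Tx\|=O(N^{-c(\pi/2-k)})$, where $c>0$ is absolute. We prove that, in the worst case over self-mappings of $\ell_2$, no deterministic method improves this exponent by more than an absolute factor. This remains true if $T$ is also asymptotically nonexpansive. As an application, we show that the nonempty fixed point sets occurring for $k<\pi/2$ are, up to isometry, exactly the sets of minimizers of Polyak–Łojasiewicz functions with Lipschitz gradient, whereas every nonempty closed set occurs for $k=\pi/2$. Hölder retractions and periodic solutions of evolution equations are also treated.

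**Keywords :** uniformly Lipschitzian mapping; asymptotically nonexpansive mapping; rate of convergence; oracle complexity; Polyak–Łojasiewicz inequality.

**2010 Mathematics Subject Classification :** 47H09; 47H10; 47J25; 65J15.

## 1 Introduction

In 1972, Goebel and Kirk [1] introduced asymptotically nonexpansive mappings, whose iterates $T^n$ have Lipschitz constants $k_n\to1$. One year later, they considered uniformly $k$-Lipschitzian mappings, for which $k_n\le k$ for all $n$ [2]. On a bounded closed convex subset of a Hilbert space, such a mapping has a fixed point if $k<\sqrt2$, by a theorem of Lifshitz [3]. Baillon [4] gave an example without fixed points for $k=\pi/2$. In 2014, Wiśnicki [5] showed that the fixed point set is a Hölder retract when $k<\sqrt2$.

Many methods have been proposed for computing fixed points. In 2015, Xu et al. [6] combined the viscosity method of Moudafi [7] with the implicit midpoint rule. In 2019, Dhakal and Sintunavarat [8] studied the rule

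$$x_{n+1}=\alpha_nf(x_n)+\beta_nT^n\Big(\frac{x_n+x_{n+1}}2\Big)+\gamma_nS^n\Big(\frac{x_n+x_{n+1}}2\Big)\tag{1.1}$$

for a contraction $f$ and asymptotically nonexpansive mappings $S$ and $T$. Their convergence theorem assumes that $\|T^nx_n-x_n\|$ and $\|S^nx_n-x_n\|$ tend to zero, and it ties the parameters $\alpha_n$ to the speed at which $k_n\to1$. This raises a question already for one mapping: if only a bound $k_n\le k$ is known, how many evaluations of $T$ are needed to make the residual small?

For $k=1$, the answer is known. Halpern-type iterations give a residual $O(1/N)$ after $N$ evaluations [9, 10], and Park and Ryu [11] proved that this is optimal. Kohlenbach and Leuştean [12] obtained quantitative results under the condition $\sum(k_n-1)<\infty$. Sipoş [13] constructed fixed points of asymptotically nonexpansive mappings without that condition. If only $T$ itself is assumed to be Lipschitzian, with a constant larger than one, then no method can guarantee arbitrarily small residuals in infinite dimensions; see [14, 15] for recent work in that setting.

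In this paper we answer the question for $1\le k<\pi/2$, up to absolute factors in the exponent. Let $\varepsilon_k(N)$ be the best residual that a deterministic method with $N$ evaluations can guarantee for all uniformly $k$-Lipschitzian mappings $T:\ell_2\to\ell_2$ with a fixed point in the unit ball. We prove that there are absolute constants $c,K>0$ such that

$$c\,\eta^4N^{-K\eta}\ \le\ \varepsilon_k(N)\ \le\ KN^{-c\eta},\qquad \eta:=\frac\pi2-k.\tag{1.2}$$

Thus a dimension-free polynomial rate exists for every $k<\pi/2$, and its best exponent vanishes linearly at $\pi/2$. The mappings in the lower bound depend on $N$ and are asymptotically nonexpansive. Hence this bound applies to every deterministic implementation of (1.1) with $S=T$, as well as to any other scheme that learns about $T$ only by evaluating it.

The upper bound uses averages of orbits, as the classical arguments do (compare [4, 5]). We restart from points on the segments joining an orbit to its mean and apply Wirtinger's inequality. The lower bound rests on two constructions. The first extends the idea of Baillon's example and turns any smooth Polyak–Łojasiewicz function into a uniformly $k$-Lipschitzian mapping with $k<\pi/2$. The second gives such a function whose minimizers form a fractal arc and whose gradient never reveals an unexplored part of that arc.

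Section 2 contains definitions and lemmas. Section 3 proves (1.2). Section 4 gives applications to minimization problems, retractions and evolution equations.

## 2 Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The letters $c$ and $K$ denote positive absolute constants which may change from line to line. We write $e_0,e_1,\dots$ for the unit vectors of $\ell_2$, and from now on $S$ is the shift $Se_j=e_{j+1}$.

**Definition 2.1.** Let $T:C\to C$, and let $k_0=1$ and $k_n\ge1$ satisfy $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$ and all $n$. Then $T$ is called:

(i) *uniformly $k$-Lipschitzian* if one can take $k_n\le k$ for all $n$;

(ii) *asymptotically nonexpansive* if one can take $k_n\to1$.

**Definition 2.2.** An *$N$-step method* produces points $x_0,\dots,x_N$, where $x_0$ is prescribed and each $x_i$ is an arbitrary prescribed function of $Tx_0,\dots,Tx_{i-1}$. We put
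$$\varepsilon_k(N):=\inf\,\sup\,\|x_N-Tx_N\|.$$
The infimum is over all $N$-step methods on $\ell_2$. The supremum is over all uniformly $k$-Lipschitzian $T:\ell_2\to\ell_2$ having a fixed point of norm at most $1$.

**Definition 2.3.** Let $0\le\mu\le1$. A differentiable function $\Phi:H\to[0,\infty)$ is a *$\mu$-PL function* if $\nabla\Phi$ is nonexpansive and $\|\nabla\Phi\|^2\ge\mu\Phi$.

**Remark 2.4.** For such a function and $0\le s\le1$, we have
$$\Phi(p-s\nabla\Phi(p))\le\Phi(p)-\tfrac s2\|\nabla\Phi(p)\|^2.\tag{2.1}$$
Hence $\|\nabla\Phi\|^2\le2\Phi$, and $\sqrt\Phi$ is $2^{-1/2}$-Lipschitzian. If $\mu>0$, then gradient descent converges geometrically to a zero of $\Phi$ (Polyak [16]).

The first lemma is a standard form of the Moreau envelope.

**Lemma 2.5.** *Let $\rho:H\to[0,\infty]$ be proper and lower semicontinuous, and let $\rho+\|\cdot\|^2$ be convex. Then*
$$\Phi_\rho(p):=\min_{a\in H}\big\{\tfrac14\rho(a)+\tfrac12\|a-p\|^2\big\}$$
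*has a unique minimizer $a(p)$, the gradient $\nabla\Phi_\rho(p)=p-a(p)$ is nonexpansive, and $\Phi_\rho$ has the same zeros as $\rho$.*

*Proof.* We have $4\Phi_\rho(p)=\min_a\{\rho(a)+\|a\|^2+\|a-2p\|^2\}-2\|p\|^2$. The assertions follow from the gradient formula for the Moreau envelope of a convex function and the nonexpansiveness of $2\,\mathrm{prox}-I$; see [17, Chapter 12]. □

Let $\mathcal F$ be the space of real functions on $C$ that are Lipschitzian on bounded sets. A *mean* is a linear functional $\mathbf E$ on $\mathcal F$ for which there is a bounded set $B\subseteq C$ with $\mathbf E\varphi\le\sup_B\varphi$ for all $\varphi\in\mathcal F$. Finite averages are examples. Means of $H$-valued mappings are defined weakly. A mean has a *barycenter* $\bar x=\mathbf Ex\in C$ and a *variance* $\mathbf E\|x-\bar x\|^2$.

**Lemma 2.6.** *Let $\mathbf E$ be a mean with barycenter $\bar x$ and variance $\sigma^2$, and let $G:C\to H$ be $L$-Lipschitzian. Then*
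$$\int_0^1\mathbf E\big\|G(\bar x+t(x-\bar x))-\mathbf EG\big\|^2\,dt\le\Big(\frac{2L}\pi\Big)^2\sigma^2 .$$

*Proof.* Put $Y_t(x)=G(\bar x+t(x-\bar x))-\mathbf EG$. This is an $L\sigma$-Lipschitzian curve in the Hilbert space generated by $\mathbf E\langle\cdot,\cdot\rangle$. Its component in the subspace of constant mappings vanishes at $t=1$, and the orthogonal component vanishes at $t=0$. Wirtinger's inequality states that $\int_0^1\|u\|^2\le\frac4{\pi^2}\int_0^1\|u'\|^2$ if $u$ vanishes at one endpoint. Apply it to both components and add. □

Next is the resisting oracle argument of Nemirovsky and Yudin [18].

**Lemma 2.7.** *Let $H_0\subseteq\dots\subseteq H_N$ be closed subspaces of a separable Hilbert space $H$, with $\dim H_0=\infty$. Let $T:H\to H$ satisfy $T(H_i)\subseteq H_{i+1}$ for $i<N$. For every $N$-step method on $\ell_2$, there is a unitary $W:\ell_2\to H$ such that the output for $W^{-1}TW$ satisfies $Wx_N\in H_N$.*

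*Proof.* Suppose that $W$ is an isometry into $H_i$, defined on the span of the first $i$ points and answers. Since $\dim H_i=\infty$, we can extend it isometrically to $x_i$ with $Wx_i\in H_i$. If $i<N$, extend it again so that its range lies in $H_{i+1}$ and contains $TWx_i$, and give the answer $W^{-1}TWx_i$. After the last step, extend $W$ to a unitary operator. □

We also need two elementary inequalities.

**Lemma 2.8.** *Let $\kappa=2/\pi$. For $0\le\alpha<\pi/2$, put*
$$Q=\frac\alpha{\sin\alpha},\qquad\lambda=1-\kappa Q,\qquad\beta=\kappa\int_\alpha^{\pi/2}t\cos t\,dt,\qquad\widetilde Q=\frac\beta{\lambda\cos\alpha},$$
*with $Q(0)=1$. Then $\beta=\lambda+\lambda'\sin\alpha\cos\alpha$, $\ \frac16\cos^2\alpha\le\beta\le\cos\alpha$, and*
$$Q^2-1-(Q-\widetilde Q)^2\ge\alpha^2/12 .$$

*Proof.* The identity follows by integration. Put $\vartheta=\pi/2-\alpha$. Then $\beta=\kappa(1-\sin\alpha)\bar t$, where $\bar t$ is the mean of $t\in[\alpha,\pi/2]$ with weight $\cos t$. Since $\cos t$ decreases and $\cos t/(\pi/2-t)$ increases, we have $\alpha+\vartheta/3\le\bar t\le\alpha+\vartheta/2$. This gives the bounds on $\beta$.

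The functions $Q$, $\sec\alpha$ and $1-\alpha\cot\alpha$ have nonnegative Taylor coefficients. In particular $Q^2-1\ge\alpha^2/3$, so it suffices to show that $(Q-\widetilde Q)^2\le\frac34(Q^2-1)$.

Let $\alpha\le\pi/4$. We use $\widetilde Q=\sec\alpha-(1-\alpha\cot\alpha)/(\pi/2-Q)$. Evaluation at $\pi/4$ gives
$$\tfrac16\alpha^2\le Q-1\le0.18\alpha^2,\quad\tfrac12\alpha^2\le\sec\alpha-1\le0.68\alpha^2,\quad0\le1-\alpha\cot\alpha\le0.35\alpha^2,$$
and $\pi/2-Q\ge0.46$. Hence $|Q-\widetilde Q|\le0.52\alpha^2\le\alpha/2$, which is enough.

Let $\alpha\ge\pi/4$. We use $\widetilde Q=\bar t\tan(\vartheta/2)\big/\int_\alpha^{\pi/2}Q'(t)\,dt$. Here $0.38t\le Q'(t)\le\kappa t$ and $0.5\vartheta\le\tan(\vartheta/2)\le0.53\vartheta$. Therefore $(Q,\widetilde Q)\in[1.11,1.58]\times[0.698,1.4]$. The function $(Q-\widetilde Q)^2-\frac34(Q^2-1)$ is convex in each variable and negative at the four corners of this rectangle. □

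For $X=(v,h)$ and $X'=(v',h')$ in $\mathbb R\times[0,\infty)$, write
$$d(X,X')=h+h'+|v-v'|,\qquad\chi(t)=1-e^{-t}.$$

**Lemma 2.9.** *Let $X=(v,h)$ be a bounded random point, let $X'$ be an independent copy, and put $d=d(X,X')$. Let $m$ be the midpoint of the lower and upper quartiles of $v$, and put $r=h+|v-m|$. Then:*

(i) *$\mathbb P(v\le m)\ge\frac14$, $\mathbb P(v\ge m)\ge\frac14$, and $\mathbb P(d\ge r\mid X)\ge\frac14$;*

(ii) *if $D:=\mathbb E\chi(d)^2\le2^{-22}$, then $(\mathbb E\chi(r)^2)^{1/2}\le\sqrt D/1.1$.*

*Proof.* Part (i) holds because $d\ge r$ whenever $m$ lies between $v$ and $v'$.

For (ii), assume that $m=0$ and that the quartiles are $\pm w$. Represent the law of $v$ by its quantile function. On three sets of probabilities $\frac14,\frac12,\frac14$ we have $v\le-w$, $|v|\le w$ and $v\ge w$, respectively. Let $\xi$ take the values $-\frac13,\frac13,1$ on these sets. The first two conditional means of $v$ have a nonpositive sum, so
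$$\mathbb Ev\le\mathbb E(v\xi)\le(\mathbb Ev^2/3)^{1/2}.$$
By symmetry, $(\mathbb Ev)^2\le\mathbb Ev^2/3$, and so $\mathbb E|v-v'|^2\ge\frac43\mathbb Ev^2$. The same three sets give $\mathbb E|s-v'|\ge|s|/2$ for every real $s$. Consequently,
$$\mathbb Ed^2\ge\tfrac43\mathbb Ev^2+2\mathbb E(h|v|)+2\mathbb Eh^2\ge\tfrac54\mathbb Er^2.\tag{2.2}$$

Apply (2.2) to $\hat v=\operatorname{sgn}(v)\chi(|v|)$ and $\hat h=\chi(r)-\chi(|v|)$. The quartiles of $\hat v$ are again symmetric, and $\hat r=\chi(r)$. Put $l=\min(|v|,|v'|)$ if $vv'>0$, and $l=0$ otherwise. Then $d=r+r'-2l$ and
$$\hat d=e^{-l}\big(\chi(r-l)+\chi(r'-l)\big)\le\chi(d)+\chi(r)\chi(r').$$
With $R=(\mathbb E\chi(r)^2)^{1/2}$, we get $\sqrt{5/4}\,R\le\sqrt D+R^2$. By (i), $R\le2\sqrt D\le2^{-10}$, and (ii) follows. □

## 3 Main Results

We start with the method. Its hypothesis holds with $n_0=1$ for uniformly $k$-Lipschitzian mappings. For any $k>1$, it also holds with some $n_0$ for every asymptotically nonexpansive mapping.

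**Theorem 3.1.** *Let $1\le k<\pi/2$ and $\eta=\pi/2-k$. Let $T:C\to C$ satisfy*
$$\frac1n\sum_{i=0}^{n-1}k_i^2\le k^2\qquad\forall n\ge n_0,$$
*and let $u\in C$ satisfy $r_0:=\sup_n\|T^nu-u\|<\infty$. There is a method, depending only on $k$, $n_0$, $N$ and $u$, which uses at most $N$ evaluations of $T$ and returns $x\in C$ with*
$$\|x-Tx\|\le Kr_0\,(n_0^2/N)^{c\eta}.$$

*Proof.* Put $q=2k/\pi$, $J=\lceil2/(1-q)\rceil$ and $\delta=c_1(1-q)$, where the small absolute constant $c_1$ is chosen below. A *block* is a finite orbit $(y,Ty,T^2y,\dots)$ whose length is a power of two. Its variance is that of the uniform distribution on its terms. Its *pieces* are the block itself and the blocks obtained from it by repeated halving. The proof has four steps.

**Step (I):** We describe one round of the method. Let $(x_0,\dots,x_{2n-1})$ be a block of variance $V$, where $n=2^\ell\ge n_1:=\max\{n_0,1/\delta\}$. For $0\le i<n$, put $\bar x_i=\frac1n\sum_{m<n}x_{i+m}$. Compute the blocks of length $n$ that start at the points
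$$y=\bar x_0+t(x_m-\bar x_0),\qquad0\le m<n,\quad t\in\Big\{\frac1{2J},\frac3{2J},\dots,\frac{2J-1}{2J}\Big\}.\tag{3.1}$$
This takes at most $Jn^2$ evaluations. Consider all pieces of these blocks and of the two halves $x',x''$ of the given block. We claim that, for some $0\le j<\ell$, one of them has
$$\text{length }n/2^j\quad\text{and variance at most }e^{-(j+1)\delta}V.\tag{3.2}$$
The round returns such a piece.

Suppose that the claim fails. Then $V>0$. Normalize so that $V=1$ and the given block has mean zero. Every piece under consideration of length $n/2^j\ge2$ has variance greater than $1-(j+1)\delta$. In particular, the variance $\sigma^2$ of $x'$ is at most $1+\delta$.

**Step (II):** We show that the sequence $\bar x=(\bar x_i)$ varies little. For sequences indexed by $0\le i<n$, let $|z|^2=\frac1n\sum\|z_i\|^2$. Let $P_j$ average over the dyadic intervals of length $n/2^j$. Put $g=x''-x'$. Since $|x'|^2+|x''|^2=2$, we have
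$$|g|\le2,\qquad|P_jg|^2\le4(j+1)\delta\quad(0\le j<\ell).$$
Moreover, $\bar x_i-\bar x_0=(\mathcal Ig)_i$, where $(\mathcal Iz)_i=\frac1n\sum_{m<i}z_m$. Compare $\mathcal Iz$ with its first value on each dyadic interval. This gives $|(I-P_j)\mathcal Iz|\le2^{-j}|z|$, and also $|\mathcal Iz|\le2^{-j}|z|$ if $P_jz=0$. Writing $g=P_jg+\sum_{m=j}^{\ell-1}(P_{m+1}-P_m)g$ and using $1/n\le\delta$, we obtain
$$\epsilon_j:=|(I-P_j)\bar x|\le K2^{-j}\sqrt{(j+1)\delta}+\frac4n\le K\sqrt\delta\,2^{-j/2}\quad(j<\ell).\tag{3.3}$$
We also have $\epsilon_{\ell-1}\le2^{1-\ell}|g|\le4\delta$.

**Step (III):** We prove the claim. Choose $y$ uniformly in (3.1), put $Y_i=T^iy$, and include the expectation in $|\cdot|^2$. Apply Lemma 2.6 to $T^i$ and the uniform mean on $x'$. Rounding $t$ to the grid changes the root mean square by at most $k_i\sigma/(2J)$. Therefore
$$|Y-\bar x|\le\Big(q+\frac k{2J}\Big)\sigma\le q_1\sqrt{1+\delta},\qquad q_1:=\frac{1+q}2.$$
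Write $|(I-P_0)Y|^2=1-\delta+s$ with $s>0$, and put $b_j=|(P_{j+1}-P_j)Y|$. Our supposition gives $b_j^2\le s+(j+1)\delta$ for $j\le\ell-2$. Also $b_{\ell-1}^2\le1+s$. By Step (II),
$$1-\delta+s\le|Y-\bar x|^2+2\sum_{j<\ell}b_j\epsilon_j\le q_1^2(1+\delta)+K\delta+K\sqrt{\delta s}.$$
Hence $1-q_1^2\le K\delta$. This is false if $c_1$ is small, so the claim holds.

**Step (IV):** If $N<4J$, return $u$. Otherwise, let $L$ be the largest integer with $J4^L\le N$. Start with the block of length $2^L$ at $u$, whose variance is at most $r_0^2$. Perform rounds until the length is less than $2n_1$. The total number of evaluations is at most $2^L+\frac43J4^{L-1}\le N$.

By (3.2), the last block has variance $V\le(2n_1/2^L)^\delta r_0^2$. It contains a piece $(x,Tx)$ with $\|x-Tx\|^2\le4V$, and we return this $x$. In both cases,
$$\|x-Tx\|\le2r_0(16Jn_1^2/N)^{\delta/4}.$$
Since $J\le1/\delta$, $n_1\le n_0/\delta$ and $(16\delta^{-3})^{\delta/4}\le K$, the theorem follows. □

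The next theorem produces uniformly Lipschitzian mappings from PL functions.

**Theorem 3.2.** *Let $\Phi$ be a $\mu$-PL function on $H$, where $0\le\mu\le1$. There are a bounded operator $B$ on $\ell_2$ commuting with $S$ and a mapping*
$$T:H\oplus\ell_2\to M:=\{(p,w):\Phi(p)\le\|Bw\|^2\}$$
*with the following properties:*

(a) *$T$ is $(\pi/2-c\mu)$-Lipschitzian, and $T(p,w)=(p,Sw)$ on $M$;*

(b) *if a closed subspace $H_0$ is invariant under $\nabla\Phi$, then $H_0\oplus\ell_2$ is invariant under $T$;*

(c) *if $\mu>0$, then $\|Bw\|\le K\mu^{-4}\|w-Sw\|$ for all $w$.*

*In particular, $T$ is uniformly $(\pi/2-c\mu)$-Lipschitzian and $Fix(T)=\Phi^{-1}(0)\times\{0\}$.*

*Proof.* Put $\epsilon=c_2\mu$, where $c_2\le1/4$ is a small absolute constant, and put $\gamma=\epsilon\mu/48$. We use the notation of Lemma 2.8 and proceed in four steps.

**Step (I):** We define $B$. If $\mu=0$, let $B=I$. Otherwise, let $b=1-2\gamma^2$ and
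$$B=\tfrac{1+b}2(I-S)(I-bS)^{-1}.$$
For every $0\le b\le1$ we have
$$\|w-bSw\|^2=(1-b)^2\|w\|^2+b\|w-Sw\|^2.\tag{3.4}$$
This gives $\|B\|\le1$. Expanding the inverse gives (c) and $\|Be_0-e_0\|=\gamma$.

For $z=(p,w)$, put
$$g(z)=\Phi(p)-\|Bw\|^2,\qquad G(z)=-\tfrac12\nabla g(z)=\big(-\tfrac12\nabla\Phi(p),\,B^*Bw\big).$$
The mapping $G$ is nonexpansive. A subscript $H$ will denote the first component of a vector. If $\xi=z'-z$ and $\zeta=\xi-(Gz'-Gz)$, then
$$\langle\xi,\zeta\rangle\ge\tfrac12\|\xi_H\|^2,\qquad\|\zeta\|\le2\|\xi\|.\tag{3.5}$$

**Step (II):** We lift the complement of $M$ to the graph of $\sqrt g$. Put $\Lambda(\alpha)=\lambda(\alpha)+\epsilon\cos\alpha$. On $[0,\pi/2]$, this function decreases from a value below $1$ to $0$. Since $(\lambda\tan\alpha)'=\beta/\cos^2\alpha$, the function $\Lambda\tan\alpha$ increases strictly from $0$ to $\kappa+\epsilon\le1$.

Let $g(x)>0$. By the contraction principle, the equation $z=x+\Lambda(\alpha)Gz$ has a unique solution $z_\alpha$, which is continuous in $(x,\alpha)$. It minimizes $\|z-x\|^2+\Lambda(\alpha)g(z)$. Hence $\|z_\alpha-x\|$ is nonincreasing and $g(z_\alpha)$ is nondecreasing in $\alpha$. We claim that
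$$\|Gz_\alpha\|\cos\alpha=\sqrt{g(z_\alpha)_+}\,\sin\alpha\tag{3.6}$$
has exactly one solution $\alpha\in[0,\pi/2]$, and that $g(z_\alpha)>0$ there.

The value $\pi/2$ is not a solution. If $Gx=0$, then $z_\alpha=x$ and the solution is $\alpha=0$. Otherwise, (3.6) reads
$$\|z_\alpha-x\|=\Lambda(\alpha)\tan\alpha\,\sqrt{g(z_\alpha)_+}.$$
The left side is positive and decreases to zero. The right side starts at zero, has a positive limit, and is strictly increasing once it is positive. This proves the claim.

With this $\alpha$, define $Rx=(z,y)$, where $z=z_\alpha$ and $y=\sqrt{g(z)}$. For $x\in M$, define $Rx=(x,0)$. By uniqueness and compactness, $\alpha$ depends continuously on $x\notin M$. Also $\|z-x\|\le y\le\sqrt{g(x)}$. Hence $R$ is continuous everywhere.

**Step (III):** We show that $R$ is Lipschitzian with constant $(\kappa^2+\epsilon\kappa)^{-1/2}$. Fix $x\notin M$ and let $x'\to x$. Let $\xi,\zeta$ be as in (3.5) for the corresponding points $z,z'$. Write
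$$Gz=r\sin\alpha\;\nu,\qquad y=r\cos\alpha,\qquad\|\nu\|=1.$$
Decompose $\xi=\xi_\nu\nu+\xi_\perp$ and $\zeta=\zeta_\nu\nu+\zeta_\perp$ orthogonally, and put
$$A=\xi_\nu/\cos\alpha,\qquad l^2=A^2+\|\xi_\perp\|^2.$$
Up to errors $o(\|\xi\|)$, we have $y'-y=-A\sin\alpha$, and hence $\|Rx'-Rx\|=l$. If $\alpha>0$, then to the same order $r(\alpha'-\alpha)=A-\zeta_\nu\cos\alpha$. Expanding $x=z-\Lambda(\alpha)Gz$ gives
$$x'-x=W+\epsilon W_1+o(\|\xi\|),$$
where
$$W=(\kappa A+\beta\zeta_\nu)\nu+\kappa Q\xi_\perp+\lambda\zeta_\perp,\qquad W_1=(\zeta-\xi)\cos\alpha+(A-\zeta_\nu\cos\alpha)\sin^2\alpha\;\nu.$$
This expansion also holds for $\alpha=0$, because then $Gz=0$. Next,
$$\|W\|^2-\kappa^2l^2\ge\frac{2\kappa\beta}{\cos\alpha}\langle\xi,\zeta\rangle+\kappa^2(Q^2-1)\|\xi_\perp\|^2+2\kappa\lambda(Q-\widetilde Q)\langle\xi_\perp,\zeta_\perp\rangle+\lambda^2\|\zeta_\perp\|^2.$$
Completing the square and using (3.5) and Lemma 2.8, we obtain
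$$\|W\|^2-\kappa^2l^2\ge c\big(\cos\alpha\,\|\xi_H\|^2+\alpha^2\|\xi_\perp\|^2\big).\tag{3.7}$$

By Remark 2.4, $r^2=g(z)+\|Gz\|^2\le\frac32\Phi(p)$. The PL inequality therefore gives $\sin^2\alpha\,\|\nu_H\|^2\ge\mu/6$. Since $|\xi_\nu|\,\|\nu_H\|\le\|\xi_H\|+\|\xi_\perp\|$, the right side of (3.7) is at least $c\mu(A^2\cos^3\alpha+\|\xi_\perp\|^2)$.

Furthermore, $\|W_1-A\nu\|\le4l\cos\alpha$ and $\beta\le\cos\alpha$. By Young's inequality,
$$\langle W,W_1\rangle\ge\kappa A^2-Kl^2\cos\alpha\ge\tfrac\kappa2l^2-K\big(A^2\cos^3\alpha+\|\xi_\perp\|^2\big).$$
For small $c_2$, these estimates give $\|W+\epsilon W_1\|^2\ge(\kappa^2+\epsilon\kappa)l^2$.

Thus the pointwise Lipschitz constant of $R$ has the required bound outside $M$, and the bound follows along every segment that misses $M$. If a segment meets $M$, split it at its first and last points in $M$, and use that $R$ is continuous and is isometric on $M$.

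**Step (IV):** For $Rx=(p,w,y)$, define
$$Tx=\Big(p-\frac\epsilon{12}\,\frac{y\,\nabla\Phi(p)}{\sqrt{\Phi(p)}},\ \ ye_0+Sw\Big),$$
where the quotient is zero if $y=0$. By Remark 2.4, on the set $0\le y\le\sqrt{\Phi(p)}$ the increments of $y\nabla\Phi(p)/\sqrt{\Phi(p)}$ are at most $\sqrt2|y-y'|+2\|p-p'\|$. Therefore $T$ has Lipschitz constant at most
$$\frac{1+\epsilon/4}{\sqrt{\kappa^2+\epsilon\kappa}}\le\frac\pi2\cdot\frac{1+\epsilon/4}{1+\epsilon/2}\le\frac\pi2-c\mu.$$

On $M$, we have $T(p,w)=(p,Sw)\in M$. If $x\notin M$, then $y^2+\|Bw\|^2=\Phi(p)$, so
$$\|B(ye_0+Sw)\|\ge\|ye_0+SBw\|-\gamma y=\sqrt{\Phi(p)}-\gamma y.$$
By (2.1), the value of $\sqrt\Phi$ at the first component of $Tx$ is at most $\sqrt{\Phi(p)}-\gamma y$. Hence $Tx\in M$, and (a) is proved. Property (b) holds because the contraction defining $z_\alpha$ preserves $H_0\oplus\ell_2$.

Finally, $T^n=(I\oplus S)^{n-1}T$, and $S$ has no nonzero fixed vector. This gives the last assertion. □

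We now construct the function for the lower bound. Its zero set is a snowflaked interval in the sense of Schoenberg [19]. Yue, Fang and Lin [20] used a chain of slowly decreasing scales to prove lower bounds for PL minimization. Our function also involves many scales, and it must in addition be compatible with a motion along its zero set.

**Theorem 3.3.** *Let $0<\theta\le1/4$. There are a separable Hilbert space $E$, an increasing family of infinite-dimensional closed subspaces $E_\sigma$ $(-1\le\sigma\le0)$, affine mappings $U_t:E\to E$ $(0<t\le1)$ and a $c\theta$-PL function $\Phi$ on $E$ such that:*

(a) *$\Phi^{-1}(0)=\{z_v:-1\le v\le0\}$, where $z_{-1}=0$ and $\|z_v-z_{v'}\|=\sqrt2|v-v'|^\theta$;*

(b) *$U_t$ multiplies distances by $t^\theta$, fixes $z_0$, maps $E_\sigma$ into $E_{t\sigma}$, and satisfies $\Phi\circ U_t\le t^{2\theta}\Phi$;*

(c) *$\nabla\Phi(E_\sigma)\subseteq E_\sigma$ for every $\sigma$;*

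(d) *$\|U_tp-p\|^2+\Phi(p)\ge c(1-t)^{2\theta}$ for all $p\in E_{-1/2}$.*

*Proof.* The proof has six steps. All constants are independent of $\theta$.

**Step (I):** We define the space. On $(0,\infty)$, let $d\omega=\frac{2\theta}{\Gamma(1-2\theta)}\lambda^{-1-2\theta}d\lambda$. For $r\ge0$,
$$\int(1-e^{-\lambda r})\,d\omega=r^{2\theta},\qquad\int\lambda re^{-\lambda r}\,d\omega=2\theta r^{2\theta}.\tag{3.8}$$
For a function $a(\lambda,s)$, regard $a_\lambda=a(\lambda,\cdot)$ as an element of $L^2(\mathbb R,2\lambda\,ds)$, and put $\|a\|^2=\int\|a_\lambda\|^2d\omega$. For $X=(v,h)$ in the compact set $Z=\{-1\le v\le0,\ 0\le h\le1-v\}$, define
$$\gamma_X(\lambda,s)=e^{-\lambda(h+v-s)}\mathbf 1_{\{s<v\}}.$$
Then
$$\langle(\gamma_X)_\lambda,(\gamma_{X'})_\lambda\rangle=e^{-\lambda d(X,X')},\qquad\|\gamma_X-\gamma_{X'}\|^2=2d(X,X')^{2\theta}-(2h)^{2\theta}-(2h')^{2\theta}.\tag{3.9}$$

Put $z_v=\gamma_{(v,0)}$. Let $E$ consist of the functions at finite distance from $z_{-1}$, regarded as a Hilbert space with origin $z_{-1}$. Multiplication by $\mathbf 1_{\{s<\sigma\}}$ is an orthogonal projection $P_\sigma$ of $E$. Let $E_\sigma$ be its range. Put $(U_ta)(\lambda,s)=a(t\lambda,s/t)$. This mapping multiplies distances by $t^\theta$, maps $E_\sigma$ into $E_{t\sigma}$, and sends $\gamma_X$ to $\gamma_{tX}$.

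Let $\mathcal D$ be the set of all $a=\mathbb E\gamma_X$, where $X$ is a random point of $Z$. It is compact, convex and invariant under $U_t$. It is also invariant under $P_\sigma$, since $P_\sigma\gamma_{(v,h)}=\gamma_{(\sigma,h+v-\sigma)}$ for $v>\sigma$.

**Step (II):** We define two functionals on $\mathcal D$. Given $a=\mathbb E\gamma_X$, let $d,m,r$ be as in Lemma 2.9 and put $\Delta=\mathbb Ed^{2\theta}$. Then $d,r\le4$ and $\mathbb Er^{2\theta}\le4\Delta$. Put $\delta=2^{-22}$, $F(s)=\int_0^s(1-\tau/\delta)_+\,d\tau$, and
$$D(\lambda)=1-2\|a_\lambda\|^2+\|a_{2\lambda}\|^2=\mathbb E\chi(\lambda d)^2.$$
Define
$$\rho_1(a)=\int F(D(\lambda))\,d\omega,\qquad\rho_2(a)=\int\Big[\|a_\lambda\|^2-1-64\Big(\|(a_\lambda-\tfrac34)_+\|^2-c_*\Big)\Big]d\omega,$$
where $c_*=\|((z_v)_\lambda-\frac34)_+\|^2$ does not depend on $v$ or $\lambda$. Since $\int D\,d\omega=(2-2^{2\theta})\Delta$, we have
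$$\delta\Delta/4\le\rho_1(a)\le\Delta.\tag{3.10}$$

To estimate $\rho_2$, fix $\lambda$ and put $\varphi=(z_m)_\lambda$. This is a unit vector, and
$$a_\lambda=g\varphi+j,\qquad g=\mathbb Ee^{-\lambda r},\qquad j\perp\varphi.$$
We claim that
$$(a_\lambda-\tfrac34)_+\le\tfrac14\varphi,\qquad\langle\varphi,|j|\rangle\le4\,\mathbb E(\lambda re^{-\lambda r}).\tag{3.11}$$

For $s\ge m$, we have $a_\lambda(s)\le\mathbb P(v>m)\le\frac34$. For $s<m$, we have
$$a_\lambda(s)\le\mathbb P(v<m)+\mathbb P(v\ge m)\varphi(s)\le\tfrac34+\tfrac14\varphi(s).$$
This proves the first inequality.

For the second, note that $j$ is the expectation of $(\gamma_X)_\lambda-e^{-\lambda r}\varphi$, which is orthogonal to $\varphi$. If $v\ge m$, this difference vanishes on the support of $\varphi$. If $v<m$, its negative part is $e^{-\lambda r}\varphi\mathbf 1_{[v,m)}$, whose inner product with $\varphi$ is at most $2\lambda re^{-\lambda r}$. This proves (3.11).

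It follows that
$$\big|\,\|(a_\lambda-\tfrac34)_+\|^2-c_*\big|\le\tfrac12\langle\varphi,|a_\lambda-\varphi|\rangle\le K(1-g).$$
Also $0\le1-\|a_\lambda\|^2\le2(1-g)$. By (3.8) and (3.10), we get $|\rho_2|\le K\rho_1$. Both integrands are bounded by $K\min\{1,\lambda\}$ on $\mathcal D$, so $\rho_1$ and $\rho_2$ are continuous there.

Two further properties follow directly from the formulas, since $\|a_\lambda\|\le1$ and $F$ and $F'$ are Lipschitzian. For $i=1,2$ and $a,b\in\mathcal D$,
$$\tau\mapsto\rho_i(a+\tau(b-a))\ \text{ has a }K\|b-a\|^2\text{-Lipschitzian derivative on }[0,1],\tag{3.12}$$
$$\rho_i(P_\sigma a)\le\rho_i(a)+K\|a-P_\sigma a\|^2.\tag{3.13}$$
The estimate (3.12) holds for the integrands with an integrable constant, so the derivative may be taken under the integral sign.

**Step (III):** We find a direction in which $\rho_1$ decreases. The function $D$ is continuous and nondecreasing, and $\sqrt{D(\lambda)}/\lambda$ is nonincreasing. Put
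$$\lambda_0=\sup\{\lambda:D(\lambda)\le\delta\}\ge\frac{\sqrt\delta}4,\qquad h_0=\frac{\sqrt\delta}{25\lambda_0},\qquad b=\mathbb E\gamma_{(m,\min\{r,h_0\})}\in\mathcal D,$$
with $h_0=0$ if $\lambda_0=\infty$. A dot will denote the derivative at $a$ in the direction $b-a$. By (3.9),
$$\dot D(\lambda)=2\,\mathbb E\chi\big(\lambda(r+\min\{r',h_0\})\big)^2-2D(\lambda).$$
For $\lambda<\lambda_0$, we have $\lambda h_0\le\sqrt{D(\lambda)}/25$. Applying Lemma 2.9 to $\lambda X$, we get
$$\dot D\le2\Big[\Big(\frac1{1.1}+\frac1{25}\Big)^2-1\Big]D\le-\frac D6\le-\frac{\lambda D'(\lambda)}{12}.$$
For $\lambda\ge\lambda_0$, we have $F'(D)=0$. Integration by parts now gives
$$\dot\rho_1\le-\frac1{12}\int\lambda\,\frac d{d\lambda}F(D(\lambda))\,d\omega=-\frac\theta6\rho_1(a).\tag{3.14}$$

**Step (IV):** We show that $\rho_2$ controls the length of this direction. We have $b_\lambda=(g+e)\varphi$, where $0\le e\le\exp(-\lambda h_0)$. Thus $\|b_\lambda-a_\lambda\|^2=e^2+\|j\|^2$. By (3.11), the derivative of the integrand of $\rho_2$ is at most
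$$-2\|j\|^2+128\,\mathbb E\big(\lambda r\exp(-\lambda r)\big)+e\Big(2-128\big\langle(a_\lambda-\tfrac34)_+,\varphi\big\rangle\Big).\tag{3.15}$$

If $\lambda<\lambda_0$, then Lemma 2.9 gives $\|a_\lambda-\varphi\|^2\le2(1-g)\le2\sqrt\delta=2^{-10}$. Since $\langle(\varphi-\frac34)_+,\varphi\rangle=\frac1{16}$, the last term of (3.15) is at most $-2e\le-2e^2$.

If $\lambda\ge\lambda_0$, that term is at most $2e\le-2e^2+4/(\lambda h_0)$. Moreover,
$$\int_{\lambda_0}^\infty\frac{d\omega}{\lambda h_0}\le K\theta\,\omega([\lambda_0,\infty))\le K\theta\rho_1(a),$$
because $F(D)=\delta/2$ on this interval. Integrating (3.15) and using (3.8) and (3.10), we obtain
$$\dot\rho_2\le-2\|b-a\|^2+K\theta\rho_1(a).\tag{3.16}$$

**Step (V):** We define $\Phi$. Put $\rho=c_4(\rho_1+c_3\rho_2)$ on $\mathcal D$, and $\rho=\infty$ elsewhere. Choose first $c_3$ and then $c_4$ to be small absolute constants. By (3.10), (3.14) and (3.16),
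$$c\Delta\le\rho(a)\le K\Delta,\qquad\dot\rho\le-c\big(\|b-a\|^2+\theta\rho(a)\big).\tag{3.17}$$
By (3.12) and (3.13), $\rho+\|\cdot\|_E^2$ is convex and $\rho(P_\sigma a)\le\rho(a)+\|a-P_\sigma a\|^2$.

Let $\Phi=\Phi_\rho$ and $a=a(p)$ be as in Lemma 2.5. The minimality of $a$ gives $\dot\rho\ge-4\|\nabla\Phi(p)\|\,\|b-a\|$. With (3.17), this yields $\theta\rho(a)\le K\|\nabla\Phi(p)\|^2$. Since $\Phi(p)=\frac14\rho(a)+\frac12\|\nabla\Phi(p)\|^2$, the function $\Phi$ is $c\theta$-PL.

**Step (VI):** We verify (a)–(d). We have $\Delta=0$ exactly when $h=0$ and $v$ is constant almost surely. This gives (a). The identity $\rho\circ U_t=t^{2\theta}\rho$ on $\mathcal D$ gives the remaining part of (b).

If $p\in E_\sigma$, then replacing $a$ by $P_\sigma a$ lowers $\frac14\rho(a)+\frac12\|a-p\|^2$ by at least $\frac14\|a-P_\sigma a\|^2$. Hence $a(p)\in E_\sigma$, which is (c).

Finally, let $p\in E_{-1/2}$. Then we can write $a=a(p)=\mathbb E\gamma_X$ with $v\le-\frac12$. Therefore
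$$d(X,tX')+d(X,X')\ge(1-t)|v'|\ge(1-t)/2.$$
By (3.8), (3.9) and the subadditivity of $s\mapsto s^{2\theta}$,
$$\|U_ta-a\|^2=2\,\mathbb E\,d(X,tX')^{2\theta}-(1+t^{2\theta})\Delta\ge(1-t)^{2\theta}-4\Delta.$$
Since $\|U_ta-a\|\le\|U_tp-p\|+2\|a-p\|$ and $\Delta+\|a-p\|^2\le K\Phi(p)$, we get (d). □

Combining the three theorems gives the estimate (1.2).

**Theorem 3.4.** *Let $1\le k<\pi/2$ and $\eta=\pi/2-k$. Then*
$$c\,\eta^4N^{-K\eta}\le\varepsilon_k(N)\le KN^{-c\eta}\qquad\forall N\ge1.$$
*The lower bound remains true if the supremum in Definition 2.2 is restricted to mappings that are also asymptotically nonexpansive.*

*Proof.* The upper bound is Theorem 3.1 with $u=0$, $n_0=1$ and $r_0\le1+k$.

For the lower bound, apply Theorem 3.2 to the function of Theorem 3.3. This gives a $(\pi/2-c_0\theta)$-Lipschitzian mapping $T_0$ on $E\oplus\ell_2$, where $c_0$ is absolute.

Suppose first that $\eta\le c_0/4$. Put $\theta=\eta/c_0$, $t=1-1/(2N+2)$, $\tau=t^\theta$, and
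$$T=(U_t\oplus\tau I)\circ T_0.$$
By Theorem 3.3(b), the range of $T$ lies in $M$. On $M$, we have $T=U_t\oplus\tau S$. Hence $T^n$ is $k\tau^n$-Lipschitzian, so $T$ is uniformly $k$-Lipschitzian and asymptotically nonexpansive. It fixes $(z_0,0)$, which has norm $\sqrt2$. Rescaling this norm to $1$ only changes the constants.

Put $H_i=E_{-t^i}\oplus\ell_2$. By Theorems 3.2(b) and 3.3(b),(c), we have $T(H_i)\subseteq H_{i+1}$. In view of Lemma 2.7, it suffices to estimate $\varepsilon=\|x-Tx\|$ for $x\in H_N$.

Write $Tx=(p,w)$. Then $(p,w)\in M$, and $p\in E_{-1/2}$ because $t^{N+1}\ge\frac12$. From $\|T^2x-Tx\|\le k\varepsilon$ and (3.4), we get
$$\|U_tp-p\|\le K\varepsilon,\qquad\|w-Sw\|\le K\varepsilon.$$
By Theorem 3.2(c), $\Phi(p)\le\|Bw\|^2\le K\theta^{-8}\varepsilon^2$. Theorem 3.3(d) now gives $\varepsilon\ge c\theta^4N^{-\theta}$, as required.

If $\eta>c_0/4$, the classical lower bound of order $1/N$ is enough. For completeness, let $t=1-1/(2N)$ and define $Tx=tSx+e_0/\sqrt{2N}$ on $\ell_2(\mathbb Z)$. This is a contraction whose fixed point lies in the unit ball. Let $H_i$ be the closed span of $\{e_j:j<i\}$. For $x\in H_N$,
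$$\sum_{j\le N}t^{N-j}(Tx-x)_j=t^N/\sqrt{2N}.$$
Hence $\|Tx-x\|\ge1/(4N)$, and Lemma 2.7 finishes the proof. □

**Remark 3.5.** Taking $\eta=1/\log N$ gives $\varepsilon_{\pi/2}(N)\ge c(\log N)^{-4}$ for $N\ge8$. Thus a polynomial worst-case rate exists if and only if $k<\pi/2$.

The two exponents in Theorem 3.4 differ by an absolute factor, and the lower bound covers deterministic methods only.

**Open Question:** Does $-\log\varepsilon_k(N)/\log N$ converge for $1<k<\pi/2$, and what is its limit? Can randomized methods achieve an exponent of larger order than $\pi/2-k$?

## 4 Applications

We now apply the preceding results to minimization problems, to retractions onto fixed point sets, and to evolution equations.

### 4.1 Minimization Problems

The fixed point set of an asymptotically nonexpansive mapping in a Hilbert space is convex. For uniformly Lipschitzian mappings with $k<\pi/2$, the PL inequality takes the place of convexity. We do not assume that a fixed point exists.

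**Theorem 4.1.**

(i) *Let $T:C\to C$ be uniformly $k$-Lipschitzian with bounded orbits, where $q=2k/\pi<1$. Then $Fix(T)$ is the zero set of a $\mu$-PL function on $H$, with $\mu=(1-q^2)^2/5$. In particular, it is nonempty.*

(ii) *If $A$ is the zero set of a $\mu$-PL function on $H$, then $A\times\{0\}$ is the fixed point set of a uniformly $(\pi/2-c\mu)$-Lipschitzian self-mapping of $H\oplus\ell_2$.*

(iii) *If $A\subseteq H$ is any nonempty closed set, then $A\times\{0\}$ is the fixed point set of a uniformly $\pi/2$-Lipschitzian self-mapping of $H\oplus\ell_2$.*

*Proof.* (i) Fix a Banach limit $\mathrm{LIM}$. For a mean $\mathbf E$ with barycenter $\bar x$, define
$$\mathbf E'\varphi=\mathrm{LIM}_n\int_0^1\mathbf E\,\varphi\big(T^n(\bar x+t(x-\bar x))\big)\,dt.$$
This is a mean, and it is invariant, that is, $\mathbf E'(\varphi\circ T)=\mathbf E'\varphi$. If $\mathbf E$ is itself invariant with variance $\sigma^2$, then $\mathbf ET^nx=\bar x$ for all $n$. Lemma 2.6 and the Lipschitz condition then give
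$$\mathbf E'\|x-\bar x\|^2\le q^2\sigma^2,\qquad\|T\bar x-\bar x\|\le k\sigma.\tag{4.1}$$

Assign to each $a\in H$ the infimum of the variances of the invariant means with barycenter $a$, and let $\rho$ be the lower semicontinuous hull of this function. Invariant means form a convex set, so $\rho+\|\cdot\|^2$ is convex. By (4.1), the zeros of $\rho$ are exactly the fixed points of $T$.

Let $\Phi=\Phi_\rho$, $a=a(p)$ and $b=2p-a$. The optimality condition for $a$ shows that it also minimizes the convex function $\rho+\|\cdot-b\|^2$. Take invariant means $\mathbf E_j$ whose barycenters and variances tend to $a$ and $\rho(a)$. By (4.1),
$$\rho(a)+\|a-b\|^2\le\liminf_j\mathbf E_j'\|x-b\|^2\le\big(q\sqrt{\rho(a)}+\|a-b\|\big)^2.$$
Thus $(1-q^2)\sqrt{\rho(a)}\le2\|a-b\|=4\|\nabla\Phi(p)\|$. This gives the PL inequality, and Remark 2.4 provides a zero.

(ii) This is contained in Theorem 3.2.

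(iii) Define $\rho$ in the same way, using finitely supported probability measures on $A$. Then $\rho\ge\operatorname{dist}(\cdot,A)^2$ and $\rho=0$ on $A$. Apply Theorem 3.2 to $\Phi_\rho$ with $\mu=0$. □

### 4.2 Hölder Retractions

The next result extends the retraction theorem of [5], for a single mapping, to all $k<\pi/2$. Its exponent has the best possible order as $k\to\pi/2$.

**Theorem 4.2.** *Let $1\le k<\pi/2$, and let $T:C\to C$ be uniformly $k$-Lipschitzian with bounded orbits. There is a retraction of $C$ onto $Fix(T)$ which is Hölder continuous on bounded sets with exponent*
$$1-\frac{\log k}{\log(\pi/2)}.$$
*For $k$ sufficiently close to $\pi/2$, there is such a mapping whose fixed point set is an arc of Hausdorff dimension $c_0/(\pi/2-k)$. No retraction onto this arc is Hölder continuous on bounded sets with an exponent larger than $(\pi/2-k)/c_0$.*

*Proof.* Let $\mathbf E_0$ be evaluation at $u\in C$, put $\mathbf E_{j+1}=\mathbf E_j'$, and let $R_ju$ be the barycenter of $\mathbf E_j$. With $q=2k/\pi$ and $r_0(u)=\sup_n\|T^nu-u\|$, (4.1) gives $\|R_{j+1}u-R_ju\|\le q^jr_0(u)$. It also shows that $R=\lim R_j$ is a retraction onto $Fix(T)$.

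Perform the same construction for $T\times T$, starting at $(u,u')$. Moving towards the barycenter does not increase the mean square distance between the two coordinates, and $T^n$ multiplies it by at most $k^2$. Hence $R_j$ is $k^j$-Lipschitzian, and
$$\|Ru-Ru'\|\le k^j\|u-u'\|+\frac{r_0(u)+r_0(u')}{1-q}\,q^j.$$
For $\|u-u'\|\le1$, choose $j$ with $(2/\pi)^j$ comparable to $\|u-u'\|$. This gives the first assertion.

For the second, apply Theorem 3.2 to the function of Theorem 3.3 with $\theta=(\pi/2-k)/c_0$. The fixed point set is an arc of Hausdorff dimension $1/\theta$. A continuous retraction maps the segment between its endpoints onto the whole arc, so its Hölder exponent is at most $\theta$. □

### 4.3 Nonlinear Evolution Equations

Let $A(t)$ and $f(t,u)$ have period $\xi>0$ in $t$, and consider the equation
$$\frac{du}{dt}+A(t)u=f(t,u),\qquad t>0,\tag{4.2}$$
in $H$. Browder [21] obtained periodic solutions under monotonicity conditions that make the period mapping nonexpansive, and this is also the setting of [8]. We may instead allow two solutions to separate by any fixed factor below $\pi/2$.

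**Theorem 4.3.** *Suppose that (4.2) has a unique global mild solution for each initial value in $H$. Suppose also that, for some $1\le k<\pi/2$, any two solutions satisfy*
$$\|u(n\xi)-\tilde u(n\xi)\|\le k\|u(0)-\tilde u(0)\|\qquad\forall n\in\mathbb N.$$
*Let $u_0$ be a solution with $r_0=\sup_n\|u_0(n\xi)-u_0(0)\|<\infty$. Then (4.2) has a $\xi$-periodic solution. Moreover, starting from $u_0(0)$, at most $N$ integrations over one period produce a solution $u$ with*
$$\|u(\xi)-u(0)\|\le Kr_0N^{-c(\pi/2-k)}.$$

*Proof.* The period mapping $T:u(0)\mapsto u(\xi)$ satisfies $T^nu(0)=u(n\xi)$. It is therefore uniformly $k$-Lipschitzian with bounded orbits, and Theorems 4.1(i) and 3.1 apply. □
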